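# A Short Proof of the Closed-Cone Criterion for Uniform Duality in Semi-Definite and Semi-Infinite Programming

Claude

*Autonomous unpublished manuscript*

**Abstract:** Li, Yang and Teo characterized uniform duality for semi-definite and semi-infinite programming (SDSIP) by the closedness of a cone. We give a short proof based on a single separation, with no reduction to a homogeneous or a linear semi-infinite program. Closedness implies uniform duality for every system, and the converse holds for every consistent system, in particular for every homogeneous one. The converse was originally stated without consistency. We show that it is false in that generality and determine the exceptions. We also give a brief proof that a generalized canonically closed system with a Slater point has a closed cone.

**Keywords:** Uniform duality, semi-definite program, semi-infinite program, closed cone.

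## 1 Introduction

Write $S^n$ for the space of real symmetric $n\times n$ matrices, with inner product $A\bullet X=\operatorname{tr}AX$. Given an index set $B$, matrices $C,A(t)\in S^n$ and numbers $b(t)$ $(t\in B)$, the problem (SDSIP) is

$$
\begin{aligned}
\inf\quad & C\bullet X\\
\text{s.t.}\quad & A(t)\bullet X\ge b(t),\quad t\in B,\\
& X\succeq 0 .
\end{aligned}\tag{1}
$$

Li, Yang and Teo [8] take $B$ to be a compact subset of $R$. No assumption on $B$ is needed here.

**Example 1.1** For finite $B$, (1) is a semi-definite program (SDP).

**Example 1.2** For diagonal $C$ and $A(t)$, only the diagonal of $X$ matters, and (1) is a semi-infinite linear program (SILP) in nonnegative variables.

Duality for (SILP) under canonical closedness and a Slater condition goes back to Charnes, Cooper and Kortanek [3] and to Duffin and Karlovitz [6]. Duffin, Jeroslow and Karlovitz [5] characterized, by the closedness of a cone, the consistent systems for which strong duality holds with every objective. Li, Yang and Teo [8] carried this theory over to (SDSIP). They prove a homogeneous theorem, transfer it to general systems by a case analysis in $S^{n+1}$, and use another separation argument for the Slater condition.

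Shorter routes are known. Zhang [11] regards (SDSIP) as a linear semi-infinite program, which leaves the work to the existing duality theory for such programs. For conic programs, Shapiro [10, Proposition 2.6] derives strong duality from closedness through the value function. Barvinok [2, Theorem IV.7.2] first shows that a finite optimum is attained, then separates a point at distance $\varepsilon$ beyond it, and lets $\varepsilon\to0$; see the account in [1, Section 4]. One can also go through the nonhomogeneous Farkas lemma [7]. In the recent treatment of Dinh, Goberna and Volle [4, Lemmas 5 and 7, Proposition 9], this takes one separation for consistent systems, a conjugate formula for the set constraint, and another separation to characterize consistency.

Our proof rests on one observation. If a closed cone misses a valid lower bound for (1), then the hyperplane separating them must be vertical, and a vertical hyperplane shows that both (1) and its dual are inconsistent. That outcome is permitted by the definition of duality. So one separation gives the zero gap, dual attainment, and the unbounded and inconsistent alternatives together. The cone is classical, and so are the two operations applied to the separating vector, namely rescaling it and using it as a recession direction; both appear in [4] and [8]. Our contribution is the arrangement that makes the other steps unnecessary.

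One statement of [8] has to be corrected. The necessity of closedness in [8, Theorem 4.1] is false for some inconsistent systems. We prove sufficiency for all systems and necessity for all consistent ones, and we identify exactly when necessity fails. Theorems 3.1 and 5.1 of [8] are proved as stated there. Consistency is assumed in [5], and we claim no priority for noticing that it is needed; in particular, we have not consulted the full text of [11].

Section 2 introduces the dual problem and the cone. Section 3 proves the main theorem. Section 4 treats homogeneous and inconsistent systems, and Section 5 treats the Slater condition.

## 2 Uniform Duality and the Associated Cone

Let $K$ be the cone of positive semidefinite matrices in $S^n$, and let $\Lambda_B$ be the set of nonnegative functions on $B$ with finite support. The dual problem (DSDSIP) is

$$
\begin{aligned}
\sup\quad & \sum_{t\in B}y(t)b(t)\\
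\text{s.t.}\quad & \sum_{t\in B}y(t)A(t)+Z=C,\quad y\in\Lambda_B,\quad Z\succeq0 .
\end{aligned}\tag{2}
$$

A problem is *consistent* if it has a feasible solution. Let $\mathcal F$ be the feasible set of (1) and let $p(C)\in[-\infty,+\infty]$ be its value, with $p(C)=+\infty$ when $\mathcal F=\emptyset$. The following two definitions are those of [8].

**Definition 2.1** *The system in (1) yields duality with respect to $C$ if one of these mutually exclusive alternatives holds:*

(i) *$p(C)=-\infty$ and (2) is inconsistent;*

(ii) *(1) is inconsistent and the objective of (2) is unbounded above on its feasible set;*

(iii) *(1) and (2) are both inconsistent;*

(iv) *(1) and (2) are consistent, their values agree, and (2) attains its value.*

*(SDSIP) yields uniform duality if this is so for all $C\in S^n$.*

**Definition 2.2** *The system in (1) is generalized canonically closed if $\{k(t)(A(t),b(t))\mid t\in B\}$ is compact for some choice of numbers $k(t)>0$.*

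Let $M\subset S^n\times R$ be the convex cone generated by

$$
(A(t),b(t))\ \ (t\in B),\qquad (Z,0)\ \ (Z\in K),\qquad (0,-1).
$$

Thus $(C,d)\in M$ means that (2) has a feasible solution with objective value at least $d$.

**Remark 2.1** The injective linear map $(G,r)\mapsto\operatorname{diag}(G,-r)$ sends $(A(t),b(t))$ to the matrix $\tilde A(t)$ of [8], and $M$ onto the cone $\operatorname{cone}(\tilde W)+\tilde K$ of [8, Theorem 4.1]. It preserves closedness and compactness in both directions, so our conditions are the same as those in [8].

Besides the self-duality of $K$, we use two textbook facts about a Euclidean space.

* *Separation* [9, Corollary 11.7.1]. If a point lies outside a nonempty closed convex cone, some linear functional is nonnegative on the cone and negative at the point.
* *Compactness* [9, Theorem 17.2]. The convex hull of a compact set is compact. This is used only in Section 5.

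Since $K$ is self-dual, testing on the generators of $M$ gives

$$
X\in\mathcal F\iff G\bullet X\ge r\ \text{ for all }(G,r)\in M. \tag{3}
$$

## 3 Nonhomogeneous System

We first restate three of the four alternatives as one condition.

**Lemma 3.1** *For a given $C$, one of (i), (ii), (iv) holds if and only if*

$$
\{d\in R\mid (C,d)\in M\}=\{d\in R\mid d\le p(C)\}. \tag{4}
$$

**Proof.** For $p(C)=-\infty$, (4) says that (2) is inconsistent. For $p(C)=+\infty$, it says that (2) is unbounded. For finite $p(C)$, it says that (2) has maximum $p(C)$. These are (i), (ii) and (iv), respectively. $\square$

**Theorem 3.1** *If $M$ is closed, then (SDSIP) yields uniform duality. If (SDSIP) is consistent, the converse also holds.*

**Proof.** Let $M$ be closed, and suppose that (4) fails for some $C$. We show that (iii) holds. By (3), the left side of (4) is contained in the right side, so there is a real $d\le p(C)$ with $(C,d)\notin M$. Separation gives $X\in S^n$ and $\tau\in R$ with

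$$
C\bullet X<\tau d,\qquad G\bullet X\ge\tau r\ \text{ for all }(G,r)\in M .
$$

Taking $(G,r)=(0,-1)$ shows that $\tau\ge0$. If $\tau$ were positive, then $X/\tau$ would be feasible by (3), with cost less than $d\le p(C)$. Hence $\tau=0$, that is,

$$
C\bullet X<0,\qquad G\bullet X\ge0\ \text{ for all }(G,r)\in M .
$$

So no pair $(C,r)$ lies in $M$, and (2) is inconsistent. Problem (1) is inconsistent too: for $X_0\in\mathcal F$, (3) would give $X_0+\lambda X\in\mathcal F$ for all $\lambda\ge0$, with cost less than $d$ for large $\lambda$. This is (iii).

Conversely, suppose that $\mathcal F\neq\emptyset$ and that uniform duality holds. Then (iii) never occurs, so (4) holds for every $C$. Therefore

$$
M=\bigcap_{X\in\mathcal F}\{(C,d)\mid d\le C\bullet X\},
$$

which is closed. $\square$

## 4 Homogeneous and Inconsistent Systems

Write $\operatorname{cone}(W)=\{\sum_{t\in B}y(t)A(t)\mid y\in\Lambda_B\}$. The homogeneous theorem [8, Theorem 3.1] is now a special case.

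**Corollary 4.1** *If $b(t)=0$ for all $t\in B$, then (SDSIP) yields uniform duality if and only if $\operatorname{cone}(W)+K$ is closed.*

**Proof.** Here $0\in\mathcal F$ and $M=(\operatorname{cone}(W)+K)\times(-\infty,0]$. Apply Theorem 3.1. $\square$

The next result is the correct form of [8, Theorem 4.1] when consistency is not assumed.

**Theorem 4.1** *(SDSIP) yields uniform duality if and only if $M$ is closed or $(0,1)\in M$. In the latter case (SDSIP) is inconsistent and $M=(\operatorname{cone}(W)+K)\times R$.*

**Proof.** Suppose that $(0,1)\in M$. Then $\mathcal F=\emptyset$ by (3). Since $M$ contains both $(0,1)$ and $(0,-1)$, it is the product of its projection $\operatorname{cone}(W)+K$ with $R$. For each $C$, problem (2) is therefore unbounded or inconsistent, so (ii) or (iii) holds.

By Theorem 3.1, it remains only to show that $(0,1)\in M$ when $\mathcal F=\emptyset$ and uniform duality holds. For $C=0$, the pair $y=0$, $Z=0$ is feasible in (2). Hence (ii) holds, and $(0,1)\in M$. $\square$

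Thus necessity in [8, Theorem 4.1] fails exactly when $(0,1)\in M$ and $\operatorname{cone}(W)+K$ is not closed. This can happen with a single constraint.

**Example 4.1** Let $n=2$ and take the constraint $-x_{11}\ge1$, so that $A=\operatorname{diag}(-1,0)$ and $b=1$. Then $(0,1)=(A,b)+(-A,0)\in M$, and uniform duality holds. For $\varepsilon>0$,

$$
\begin{pmatrix}0&1\\1&\varepsilon\end{pmatrix}
=\frac1\varepsilon A+\begin{pmatrix}1/\varepsilon&1\\1&\varepsilon\end{pmatrix}\in\operatorname{cone}(W)+K .
$$

The limit $G_0$ as $\varepsilon\to0$ is not in this cone, because $\det(G_0-yA)=-1$ for every $y$. So $M$ is not closed.

**Remark 4.1** The gap in [8] lies in the proof of its Lemma 4.1. There, inconsistency of the dual is taken to imply unboundedness of the primal, which overlooks alternative (iii).

## 5 The Slater Condition

The Slater condition of [8] asks for a matrix $X_0\succeq0$ with

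$$
A(t)\bullet X_0>b(t),\qquad t\in B. \tag{5}
$$

We use the familiar fact that a Slater point bounds the multipliers. No further separation is needed.

**Lemma 5.1** *If the system in (1) is generalized canonically closed and satisfies (5) for some $X_0\succeq0$, then $M$ is closed.*

**Proof.** Let $v(t)=k(t)(A(t),b(t))$ be as in Definition 2.2. Put

$$
V=\{v(t)\mid t\in B\},\qquad Q=\operatorname{conv}(V\cup\{0\}),\qquad L=K\times(-\infty,0].
$$

The functional $\ell(G,r)=G\bullet X_0-r$ is nonnegative on $L$. By (5) and compactness, $\ell\ge\beta$ on $V$ for some $\beta>0$. Every $m\in M$ has the form $m=\sum_t y(t)v(t)+u$ with $y\in\Lambda_B$ and $u\in L$, and then

$$
\beta\sum_{t\in B}y(t)\le\ell(m).
$$

Since $\ell$ is bounded on any convergent sequence, such a sequence in $M$ lies in $cQ+L$ for some $c>0$. This subset of $M$ is closed, being the sum of a compact set and a closed set. So the limit belongs to $M$. $\square$

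We obtain [8, Theorem 5.1].

**Theorem 5.1** *If the system in (1) is generalized canonically closed and satisfies (5) for some $X_0\succeq0$, then (SDSIP) yields uniform duality. In particular, whenever $p(C)$ is finite, (DSDSIP) has maximum $p(C)$.*

**Proof.** Combine Lemma 5.1 with Theorem 3.1. When $p(C)$ is finite, only (iv) is possible. $\square$

**Remark 5.1** Taking $k(t)=1$ covers every system for which $\{(A(t),b(t))\mid t\in B\}$ is compact, and hence every finite $B$. In the settings of Examples 1.1 and 1.2, Theorem 5.1 gives the duality theorems for (SDP) and (SILP) in [8, Theorems 5.2 and 5.3], under the same hypotheses.

## References

[1] Ajayi, T., Gupte, A., Khademi, A. and Schaefer, A. J. (2021), On Strong Duality, Theorems of the Alternative, and Projections in Conic Optimization, arXiv:2009.06550.

[2] Barvinok, A. (2002), *A Course in Convexity*, Graduate Studies in Mathematics 54, American Mathematical Society, Providence.

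[3] Charnes, A., Cooper, W. W. and Kortanek, K. O. (1963), Duality in Semi-Infinite Programs and Some Works of Haar and Carathéodory, *Management Science* 9, 209–228.

[4] Dinh, N., Goberna, M. A. and Volle, M. (2025), Primal and Dual Characterizations for Farkas Type Lemmas in Terms of Closedness Criteria, arXiv:2503.04226.

[5] Duffin, R. J., Jeroslow, R. G. and Karlovitz, L. A. (1983), Duality in Semi-Infinite Linear Programming, in Fiacco, A. V. and Kortanek, K. O. (eds.), *Semi-Infinite Programming and Applications*, Lecture Notes in Economics and Mathematical Systems 215, Springer, Berlin, 50–62.

[6] Duffin, R. J. and Karlovitz, L. A. (1965), An Infinite Linear Program with a Duality Gap, *Management Science* 12, 122–134.

[7] Goberna, M. A. and López, M. A. (1998), *Linear Semi-Infinite Optimization*, Wiley, Chichester.

[8] Li, S. J., Yang, X. Q. and Teo, K. L. (2003), Duality for Semi-Definite and Semi-Infinite Programming, *Optimization* 52, 507–528.

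[9] Rockafellar, R. T. (1970), *Convex Analysis*, Princeton University Press, Princeton.

[10] Shapiro, A. (2001), On Duality Theory of Conic Linear Problems, in Goberna, M. A. and López, M. A. (eds.), *Semi-Infinite Programming: Recent Advances*, Kluwer, Dordrecht, 135–165.

[11] Zhang, Q. (2008), Uniform LP Duality for Semidefinite and Semi-Infinite Programming, *Central European Journal of Operations Research* 16, 205–213.
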